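# How Long Rare Counterexamples Take to Correct a Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has learned a shortcut is corrected by the few examples that contradict it. In a two-feature diagonal network, the first correction time is known to be $L/\lambda+O(1)$ when the robust weight starts at $e^{-L}$ and the counterexample probability $\epsilon$ is fixed. That estimate gives no control as counterexamples become rare. We prove an expansion that is uniform in $L$ and $\epsilon$, under weaker assumptions, with error $O(1/(\epsilon\log(1/\epsilon)))$. The earlier remainder hides a term of order $\epsilon^{-1}\log\log(1/\epsilon)$, which dominates at any fixed initialization. We compute its coefficient and the next term. As a consequence, datasets can share their marginals, any prescribed number of moments, and the rate $\lambda$, while their correction times differ by an arbitrarily large factor. Queries with weaker robust signals take a higher power of $1/\epsilon$, which we determine uniformly in the signal strength. For single-sample SGD at a fixed step size, the number of counterexamples seen before correction concentrates on two consecutive integers. The iterated logarithm persists with any number of features.

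**Keywords:** shortcut learning, learning dynamics, group imbalance, diagonal networks

## 1 Introduction

A cue that fits most of the training set can displace the feature that defines the task (Geirhos et al., 2020; Nagarajan et al., 2021). The cue is hardest to remove when few examples contradict it. If those examples have probability $\epsilon$, their gradients act on the time scale $1/\epsilon$. Is a fixed multiple of that time enough to correct the model, and which properties of the majority decide the answer?

The closest result is Theorem 4.1 of Anonymous (2026). For a two-feature diagonal network with logistic loss, it gives the first correction time as $L/\lambda+O(1)$ when $L\to\infty$. The rate $\lambda$ depends on how feature strengths are paired in the majority. That paper notes that its estimate is not claimed to be uniform for vanishing $\epsilon$ or for vanishing query signal. Its SGD experiments, however, fix the initial robust weight and decrease $\epsilon$. We adopt its model and its view of counterexample updates followed by majority recovery, and we analyze both of the missing limits.

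Other work addresses parts of this question. Small-initialization analyses give leading-order transition times for a fixed quadratic loss (Berthier, 2023; Pesme & Flammarion, 2023; Berthier & Pillaud-Vivien, 2026). Studies of imbalance describe a majority-dominated phase and bound its duration (Francazi et al., 2023; Bachoc et al., 2025; Lezane et al., 2026). In an XOR model, LaBonte & Muthukumar (2026) prove that a shortcut still dominates at a specified training horizon. We also use the familiar fact that the smallest margins control logistic gradients at large weights (Soudry et al., 2018). Xiao & Jia (2026) use it to construct limiting paths from large initializations. In our setting the large scale comes from rarity, and the two groups remain in balance along the path.

We prove the following.

- **A uniform correction law.** One formula covers all small initial robust weights and all counterexample probabilities down to zero (Theorem 4.1). It contains the earlier theorem and removes two of its assumptions.
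- **Unbounded pairing effects and weak-query exponents.** Neither $\lambda$ nor finitely many moments determine the correction time up to a constant factor (Corollary 4.3). Weaker queries follow an explicit power law (Theorem 4.4).
- **Stochastic updates and more features.** We determine the counterexample count for SGD to within one (Theorem 5.1), and the order of the correction time in every dimension (Theorem 5.2).

## 2 Problem Setup

**Data distribution.** We multiply each input by its label and list the robust coordinate first. With probability $(1-\epsilon)p_i$, the signed input is the majority point $a_i(\kappa_i,1)$. There are finitely many distinct such points, with $p_i>0$, $a_i>0$ and $0<\kappa_i<1$. Their law is $P$. With probability $\epsilon$, the signed input is the counterexample $(b_r,-b_s)$, where $b_r,b_s>0$. Anonymous (2026) also assumes $b_r\le a_i\kappa_i$ and $b_r<b_s$. We need the first condition only in Theorem 4.4, and we never need the second.

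**Model and training.** The robust weight $r$ and the shortcut weight $s$ are each a product of two factors with equal positive initial values. The factors follow gradient flow on the mean logistic loss. Put
$$q(z)=\frac1{1+e^z},\qquad m_i=a_i(\kappa_ir+s),\qquad m_c=b_rr-b_ss,\qquad q_c=q(m_c),$$
$$A(r,s)=\frac{1-\epsilon}{\epsilon}\sum_ip_ia_iq(m_i),\qquad h(r,s)=\frac{\sum_ip_ia_i\kappa_iq(m_i)}{\sum_ip_ia_iq(m_i)}.$$
We write $x=\log r$, $y=\log s$, $v=r/s$ and $u=\log v$. For quantities along the trajectory, a prime denotes the derivative in $\tau=2\epsilon t$, where $t$ is gradient-flow time. The dynamics are
$$x'=Ah+b_rq_c,\qquad y'=A-b_sq_c,\qquad r(0)=e^{-L},\quad s(0)=s_0.\tag{1}$$

**Correction times.** Let $T_\chi$ be the first time $t$ at which $v\ge\chi$. The training counterexample is corrected at $T=T_{\chi_0}$, where $\chi_0=b_s/b_r$. A value $\chi>\chi_0$ represents a query with a weaker robust signal.

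**Parameter range.** Set $M=\log(1/\epsilon)$. Fix $s_->0$ and $L_0$ with $e^{-L_0}<\chi_0s_-$. Fix $\bar\epsilon<1/2$ with $(1-\bar\epsilon)\sum_ip_ia_i>\bar\epsilon b_s$. Parameters are *admissible* if
$$0<\epsilon\le\bar\epsilon,\qquad L\ge L_0,\qquad s_-\le s_0\le s_-+\frac{M}{\min_i a_i}.$$
Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $P,b_r,b_s,s_-,L_0,\bar\epsilon$.

## 3 How the Majority Constrains the Path

### 3.1 The Smallest Majority Margin

Define
$$m(v)=\min_ia_i(\kappa_iv+1),\qquad N=\min_im_i=s\,m(v).$$
The minimizer is unique except at finitely many *breakpoints* $v>0$. Let $\kappa(v)$ be its ratio $\kappa_i$, and put $\Lambda(v)=b_r+b_s\kappa(v)$.

Give index $0$ to the minimizer for small $v>0$. Then $a_0=\min_ia_i$, and $\kappa_0$ is the smallest ratio among the points with $a_i=a_0$. Write $\Lambda_0=b_r+b_s\kappa_0$. We call $P$ *untied* if only one point has $a_i=a_0$.

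Training on the majority alone would trace the curve $x=X(y)$, where
$$\frac{dX}{dy}=h(e^X,e^y),\qquad X(\log s_0)=-L.\tag{2}$$
This equation does not involve $\epsilon$. Mixed training follows the curve briefly and then stays close to the polygon $N=M$.

**Proposition 3.1 (Rise and confinement).** *For admissible parameters with $\epsilon$ sufficiently small, $\tau_c=2\epsilon T$ is finite. There is a time $\tau_1<\tau_c$ such that*
$$\tau_1=O(1/M),\qquad r(\tau_1)=O(M^{1-c}),\qquad x(\tau_1)=X(y(\tau_1))+O(1/M),$$
*and $N=M+O(1)$ throughout $[\tau_1,\tau_c]$.*

The shortcut weight is therefore of order $M$, and the robust weight must reach the same order. Exponential growth to that level produces the factor $\log M$ below.

### 3.2 From the Path to Elapsed Time

Set $\vartheta=b_r/b_s$, $I=x+\vartheta y$ and $f=1/(b_r+b_sh)$. The counterexample terms cancel in $I'$, and (1) gives the exact identities
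$$I'=A(h+\vartheta)>0,\qquad q_c\,d\tau=f\,dI-\frac{dy}{b_s}.\tag{3}$$
The second identity does not contain $A$. This is useful because Proposition 3.1 determines $A$ only up to a constant factor, whereas it determines the path to relative accuracy $1/M$.

## 4 Correction Times with Rare Counterexamples

### 4.1 A Uniform Law

Let $S>0$ solve $A(0,S)=b_sq(-b_sS)$. The solution exists and is unique, because the difference of the two sides is decreasing, positive at zero and negative at infinity. Let $R=e^{X(\log S)}$ be the robust weight on the majority curve at that level. Define
$$\lambda(r)=2\epsilon\,q(-b_sS)\,[b_r+b_sh(r,S)],\qquad K(\chi)=\int_0^\chi\frac{\kappa(v)(1-\kappa(v))}{(1+\kappa(v)v)\,\Lambda(v)}\,dv.$$
The rate of Anonymous (2026) is $\lambda(0)$.

**Theorem 4.1 (Uniform correction time).** *Uniformly over all admissible parameters,*
$$T=\int_R^{\chi_0S}\frac{dr}{r\,\lambda(r)}-\frac{K(\chi_0)}{2\epsilon}+O\!\left(\frac1{\epsilon\log(1/\epsilon)}\right).\tag{4}$$

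At fixed $\epsilon$, formula (4) reduces to $T=L/\lambda(0)+O(1)$. To display its dependence on $\epsilon$, put
$$J=\int_{\log s_0}^\infty\big[h(e^{X(y)},e^y)-\kappa_0\big]\,dy,$$
$$C_*=\frac{\log\chi_0-(1-\kappa_0)\log a_0-J}{\Lambda_0}+\int_0^{\chi_0}\left(\frac1{\Lambda(v)}-\frac1{\Lambda_0}\right)\frac{dv}v-K(\chi_0).$$
Both quantities depend only on the feature values, $P$, and the initial weights.

**Corollary 4.2 (The iterated logarithm).** *If $P$ is untied, then $C_*=O(1)$ and, uniformly over admissible parameters,*
$$T=\frac{L+(1-\kappa_0)\log\log(1/\epsilon)+\kappa_0\log s_0}{\lambda(0)}+\frac{C_*}{2\epsilon}+O\!\left(\frac1{\epsilon\log(1/\epsilon)}\right).\tag{5}$$
*For arbitrary $P$ and fixed $L,s_0$, formula (5) holds with $2\epsilon\Lambda_0$ in place of $\lambda(0)$, and the implied constant may depend on $L,s_0$. In particular, as $\epsilon\to0$,*
$$T\sim\frac{1-\kappa_0}{2(b_r+b_s\kappa_0)}\cdot\frac{\log\log(1/\epsilon)}{\epsilon}.\tag{6}$$

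At a fixed initialization, the term $L/\lambda(0)$ thus accounts for a vanishing fraction of $T$. No budget of the form $C/\epsilon$ is sufficient.

### 4.2 Feature Pairing beyond the Initial Rate

When two laws share their shortcut marginal, their rates $\lambda(0)$ differ by a factor below $1+b_s/b_r$. Their correction times obey no such bound.

**Corollary 4.3 (Unbounded pairing effects).** *Fix $b_r,b_s$, an integer $k\ge1$, and $\Gamma>0$. There are majority laws $P,Q$ with $b_r\le a_i\kappa_i<a_i$ that have the same marginals, the same mixed moments up to degree $k$, and the same $\lambda(0)$ for every admissible $\epsilon$, such that*
$$\lim_{L\to\infty}\frac{T_P}{T_Q}=1\quad\text{at fixed }(\epsilon,s_0),\qquad \lim_{\epsilon\to0}\frac{T_P}{T_Q}>\Gamma\quad\text{at fixed }(L,s_0).$$

The first limit depends on conditional means of the robust strength. The second depends on one extreme point of the support.

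### 4.3 Queries with Weaker Signals

After time $T$, the counterexample gradient decays exponentially in its margin. Define $D(v)=m(v)-(b_rv-b_s)_+$ and $\beta=b_s/(b_r+b_s)$, and set
$$\theta(\chi)=1+(b_r\chi-b_s)\max_{\chi_0\le v\le\chi}\frac{(v/\chi)^\beta}{D(v)}.$$

**Theorem 4.4 (Weak-query exponent).** *Assume $a_i\kappa_i\ge b_r$ for all $i$, and fix $\chi_1>\chi_0$. For sufficiently small $\epsilon$,*
$$\log(T_\chi-T)=\theta(\chi)\,\big[\log(1/\epsilon)+O(\log\log(1/\epsilon))\big],$$
*uniformly over admissible $L,s_0$ and all $\chi\in[\chi_1,\infty)$. The constants may depend on $\chi_1$.*

The maximum appears because $I$ cannot decrease. Where following the polygon $sD(v)=M$ would lower $I$, the path leaves the polygon and the majority gradient becomes negligible.

For example, the matched pair of Anonymous (2026) has $(b_r,b_s)=(0.05,2)$ and
$$P=\mathrm{Unif}\{(0.05,1),(0.95,2),(0.5,3)\},\qquad Q=\mathrm{Unif}\{(0.5,1),(0.05,2),(0.95,3)\}.\tag{7}$$
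Here $\theta_P=1+(\chi-40)/60$ and $\theta_Q=1+(\chi-40)/80$. That paper finds $Q$ slower by a factor of $3.24$ at $\chi=320$ and $\epsilon=1/16$. The order reverses for sufficiently rare counterexamples: at the same query and initialization, $P$ is slower by a factor $\epsilon^{-7/6+o(1)}$.

## 5 Stochastic Updates and More Features

### 5.1 Counting Counterexamples under SGD

Single-sample SGD on the balanced factors draws independent signed inputs $z$ and updates $w=(r,s)$ by
$$w_j\leftarrow w_j\,[1+\eta z_jq(w\cdot z)]^2.$$
Fix $0<\eta<1/b_s$, and take $s_0=M/a_0$ as in the experiments of Anonymous (2026). Each counterexample now removes a constant fraction of the shortcut weight, so the iterates do not track (1). Put
$$\alpha_r=2\log(1+\eta b_r),\qquad\alpha_s=-2\log(1-\eta b_s),\qquad\alpha=\alpha_r+\alpha_s,$$
$$V(u)=\int_0^u\frac{dz}{1-\kappa(e^z)},\qquad H(u)=V(u)-\log m(e^u).$$
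The function $H$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Define a deterministic sequence by
$$u_1=-L-\log s_0,\qquad H(u_{n+1})=H(u_n)+V(u_n+\alpha)-V(u_n)-\alpha_s,\tag{8}$$
and let $n_\pm=\min\{n:u_n+\alpha\ge\log\chi_0\pm M^{-1/2}\}$.

**Theorem 5.1 (Two-point concentration).** *Let $P$ be untied and fix $\gamma\ge1$. The following hold as $\epsilon\to0$, uniformly for $0\le L\le M^\gamma$, with constants that may depend on $\eta,\gamma$. We have $n_+-n_-\in\{0,1\}$ and*
$$n_\pm=\frac{L+\log\log(1/\epsilon)}{\alpha_r+\kappa_0\alpha_s}+O(1).$$
*With probability $1-O(1/M)$, first correction occurs at counterexample number $n_-$ or $n_+$. If $\mathcal T$ is the total number of SGD steps until correction, then $(\epsilon\mathcal T-n_-)/\sqrt{n_-}$ converges in law to a standard normal variable.*

For the pair (7), with $\eta=0.1$ and fixed $L$, the ratio $\mathcal T_P/\mathcal T_Q$ converges in probability to
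$$\frac{\alpha_r+0.5\,\alpha_s}{\alpha_r+0.05\,\alpha_s}\approx7.22.$$
Anonymous (2026) measures ratios of mean times equal to $1.585$, $2.168$ and $2.397$ at $\epsilon=10^{-2},10^{-3},10^{-4}$. These are still far from the limit, as one expects when the diverging term is an iterated logarithm.

### 5.2 Any Number of Features

Now let the signed inputs have law $(1-\epsilon)P+\epsilon\nu$, where $P$ and $\nu$ have finite support in $\mathbb R^d$. The weights follow $dw_j/dt=-2w_j\partial_j\mathcal L(w)$, with $\mathcal L$ the mean logistic loss. Split the coordinates into robust and shortcut coordinates. Robust weights start at $e^{-L}$, and shortcut weights start at a fixed $s_0>0$. Assume:

1. Some $w^\circ\ge0$ satisfies $w^\circ\cdot z\ge1$ on both supports.
2. Some probability vector $\zeta$ on the shortcut coordinates satisfies $\zeta\cdot z>\max\{0,z_j\}$ for every robust $j$ and every $z\in\operatorname{supp}P$.
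3. Some point of $\operatorname{supp}\nu$ is negative in every shortcut coordinate.

The model of Section 2 satisfies all three conditions.

**Theorem 5.2 (Order in every dimension).** *Let $T$ be the first time at which all counterexample margins are nonnegative. There are $c,C>0$, depending only on $P,\nu,s_0$, such that for all $L\ge C$ and $\epsilon\le c$,*
$$c\,\frac{L+\log\log(1/\epsilon)}\epsilon\le T\le C\,\frac{L+\log\log(1/\epsilon)}\epsilon.$$

## 6 Discussion and Conclusion

Rarity delays correction in two ways. It weakens the corrective gradient, and it lets the majority build a shortcut weight of order $\log(1/\epsilon)$ that the robust weight must then overtake. The second effect adds a slowly growing factor for the training counterexample and a power of $1/\epsilon$ for weaker queries. In both cases the leading behavior is set by extreme majority points, which finitely many moments do not identify.

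The results concern finite supports and balanced diagonal networks, and their constants are not uniform in the majority law. The SGD theorem requires an untied law. With more than two features we determine the order of the correction time, and its leading constant remains open.

## A Theoretical Analysis

### A.1 Majority Gradients and Confinement

Since $e^{-z}/2\le q(z)\le e^{-z}$ for $z\ge0$, we have
$$A\asymp e^{M-N},\qquad \pi_i:=\frac{p_ia_iq(m_i)}{\sum_jp_ja_jq(m_j)}\le Ce^{-(m_i-N)}.\tag{A.1}$$
In particular, $S=M/a_0+O(1)$.

Fix $v_*<\chi_0/2$ such that $(0,3v_*]$ contains no breakpoint. We call the region $r\le2v_*s$ *the cone*. Let $d(u)$ be the smaller of $1$ and the distance from $u$ to the logarithms of the breakpoints.

**Lemma A.1 (Gradient ratios).** *Everywhere, $|\partial_xh|\le Cr$. In the cone,*
$$|h-\kappa_0|\le Ce^{-cr},\qquad|\partial_xh|\le Cre^{-cr},\qquad|\partial_yh|\le Ce^{-cs}.$$
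*If $P$ is untied, $e^{-cr}$ can be replaced by $e^{-cs}$. For $v\in[v_*/2,2\chi_0]$, every nonminimizing point satisfies $m_i-N\ge cs\,d(u)$, and $|h-\kappa(v)|\le Ce^{-cs\,d(u)}$.*

*Proof.* In the cone, $m_i-N\ge cs\ge c'r$ when $a_i>a_0$. When $a_i=a_0$, we have $m_i-N=a_0(\kappa_i-\kappa_0)r$. Since $h=\sum_i\pi_i\kappa_i$, (A.1) bounds $h-\kappa_0$. With $\bar q_i=1-q(m_i)$, differentiation gives
$$\partial_xh=-r\sum_{i<j}\pi_i\pi_j(\kappa_i-\kappa_j)(a_i\kappa_i\bar q_i-a_j\kappa_j\bar q_j),$$
$$\partial_yh=-s\sum_{i<j}\pi_i\pi_j(\kappa_i-\kappa_j)(a_i\bar q_i-a_j\bar q_j).$$
Every pair contains a nonzero index, which bounds $\partial_xh$. In $\partial_yh$, a pair with $a_i=a_j=a_0$ has last factor $O(e^{-a_0s})$. Every other pair has $\pi_i\pi_j\le Ce^{-cs}$.

Finally, $a_i(\kappa_iv+1)-m(v)$ is nonnegative and piecewise affine, and the boundary points of its zero set in $(0,\infty)$ are breakpoints. This gives the margin gap, and (A.1) gives the last estimate. □

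Because $0<h\le\max_i\kappa_i<1$, the majority curve satisfies
$$e^{X(y)}\le Ce^{(1-c)y}\qquad(y\ge\log s_-).\tag{A.2}$$

*Proof of Proposition 3.1.*

**The initial rise.** Choose $A_1$ so that $A\ge A_1$ implies $y'\ge A/2$ and $0<x'/y'\le1-c$. Let $\tau_1$ be the first time at which $A\le A_1$. Before $\tau_1$, the ratio $v$ decreases. Hence correction has not occurred, $N\asymp s$, and $r\le Cs^{1-c}$.

On this interval $m_i'\ge a_isA/2$. Also $d\log q(z)/dz\le-1/2$ for $z\ge0$. Thus $(1/A)'\ge cs$, so $\int_0^{\tau_1}s\,d\tau\le C$.

For a small constant $c_0$, the condition $s\le c_0M$ implies $y'\ge ce^{M/2}$ by (A.1). The time spent below $c_0M$ is therefore $O(e^{-M/2}\log M)$. The time spent above it is $O(1/M)$ by the integral bound. Hence $\tau_1=O(1/M)$.

If $\tau_1>0$, then $A(\tau_1)=A_1$, so $N(\tau_1)=M+O(1)$. If $\tau_1=0$, then (A.1) gives $N\ge M-C$ and admissibility gives $N\le M+C$. In both cases $s(\tau_1)\asymp M$ and $r(\tau_1)=O(M^{1-c})$.

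**Comparison with the majority curve.** Before $\tau_1$,
$$dx=h\,dy+(b_r+b_sh)q_c\,d\tau.$$
Set $k(y)=\sup_{|\xi-X(y)|\le1}|\partial_xh(e^\xi,e^y)|$. By (A.2), the points in this supremum lie in the cone once $y\ge C$. There, Lemma A.1 gives $k\le Ce^X\exp(-ce^X)$. For smaller $y$, the function $k$ is bounded. Since $dX/dy\ge\min_i\kappa_i$, we obtain $\int_{\log s_0}^\infty k\,dy\le C$.

Gronwall's inequality gives $|x-X(y)|\le C\tau_1$ as long as this difference is at most $1$. For small $\epsilon$, the bound therefore holds up to $\tau_1$.

**Confinement.** Almost everywhere, $N'=a_i(\kappa_irx'+sy')$ for a minimizing index $i$. If $N\le M-C$ with $C$ large, then $y'>0$, so $N'>0$. Before correction we have $q_c\ge1/2$ and $b_rr\le b_ss$. Hence
$$N'\le s\left[CA-\tfrac12a_ib_s(1-\kappa_i)\right],$$
which is negative when $N\ge M+C$ with $C$ large. Thus $N=M+O(1)$ from $\tau_1$ until correction. Finally, $r\le CM$ and $x'\ge b_r/2$ force $\tau_c<\infty$. □

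### A.2 The Uniform Correction Time

Assume first that $\epsilon$ is small. On $[\tau_1,\tau_c]$, Proposition 3.1 gives
$$A\asymp x'\asymp I'\asymp1,\qquad s\asymp M,\qquad y=\log\frac M{m(v)}+O(1/M).\tag{A.3}$$
Since $a_0s\le N\le a_0(s+\kappa_0r)$, it also gives
$$-C(1+r)\le s-S\le C.\tag{A.4}$$
The length of this interval is unbounded in $L$. The next lemma prevents errors from accumulating over it. Bounding $\int r$ through the growth of $r$ follows Anonymous (2026).

**Lemma A.2 (Integrated deviation).** $\displaystyle\int_{\tau_1}^{\tau_c}(r+|s-S|)\,d\tau\le CM$.

*Proof.* From $r'\ge b_rr/2$ we get $\int r\,d\tau\le CM$. Where $r\ge1$, (A.4) gives $|s-S|\le Cr$.

On the initial interval where $r\le1$, we have $s=S+O(1)$ and $y'=g(s)+O(r)$, where $g(s)=A(0,s)-b_sq(-b_ss)$. Here $g(S)=0$, and $dg/ds\le-cA(0,s)\le-c'$ on this range. Hence, almost everywhere,
$$|y-\log S|'\le-c|s-S|+Cr.\tag{A.5}$$
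Integrating (A.5) completes the proof. □

*Proof of Theorem 4.1.* Let $\tau_2$ be the first time after $\tau_1$ at which $v=v_*$. Since $v(\tau_1)=O(M^{-c})$, we have $\tau_1<\tau_2<\tau_c$.

**The interval $[\tau_1,\tau_2]$.** Integrating (3) gives
$$\int_{\tau_1}^{\tau_2}q_c\,d\tau=\frac{[x-\kappa_0y]_{\tau_1}^{\tau_2}}{\Lambda_0}+\int_{\tau_1}^{\tau_2}\left(f-\frac1{\Lambda_0}\right)dI.\tag{A.6}$$
Put $\xi=I-\vartheta\log S=x+\vartheta(y-\log S)$ and $F(\xi)=f(e^\xi,S)-1/\Lambda_0$.

Consider the segment from $(x,y)$ to $(\xi,\log S)$ in logarithmic coordinates. Its length is at most $C|s-S|/M=O(1)$. It lies in the cone, because (A.4) gives
$$\xi-\log S=u+(1+\vartheta)(y-\log S)\le u+O(1/M).$$
Lemma A.1 and (A.4) therefore give
$$\left|f-\frac1{\Lambda_0}-F(\xi)\right|\le\frac CM\,r(1+r)e^{-cr}+Ce^{-cM}|s-S|.$$
Integrate the first term using $dI\asymp dr/r$. Integrate the second using $dI\asymp d\tau$ and Lemma A.2. The last integral in (A.6) then equals $\int_{\xi(\tau_1)}^{\xi(\tau_2)}F\,d\xi+O(1/M)$.

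We next move the endpoints. The numbers $\xi(\tau_2)$ and $\log(v_*S)$ differ by $O(1)$, and $F=O(e^{-cM})$ between them.

For the lower endpoint, write $r_1=r(\tau_1)$. By (A.4) and Proposition 3.1, both $|y(\tau_1)-\log S|$ and $|\xi(\tau_1)-\log R|$ are at most $C(1+r_1)/M=o(1)$. On these short intervals, $h-\kappa_0$ along the majority curve and $F$ are both $O(e^{-cr_1})$. Replacing $\xi(\tau_1)$ by $\log R$ thus costs $O(1/M)$, and
$$(x-\kappa_0y)(\tau_1)=\log R-\kappa_0\log S+O(1/M).$$
At the other end, (A.3) gives
$$(x-\kappa_0y)(\tau_2)=\log v_*+(1-\kappa_0)\log\frac S{1+\kappa_0v_*}+O(1/M).$$
Since $K(v_*)=(1-\kappa_0)\log(1+\kappa_0v_*)/\Lambda_0$, equation (A.6) becomes
$$\int_{\tau_1}^{\tau_2}q_c\,d\tau=\int_R^{v_*S}f(r,S)\frac{dr}r-K(v_*)+O(1/M).\tag{A.7}$$

**The interval $[\tau_2,\tau_c]$.** Define $\phi(u)=u-(1+\vartheta)\log m(e^u)$. Away from breakpoints,
$$\frac{d\phi}{du}=\frac{1-\vartheta\kappa(v)v}{1+\kappa(v)v}.$$
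This slope lies in $[c,1]$ for $u\le\log\chi_0+c$, because $\vartheta\chi_0=1$ and $\max_i\kappa_i<1$. We invert $\phi$ on that range and set $\tilde u=\phi^{-1}(I-(1+\vartheta)\log M)$. By (A.3), $\tilde u=u+O(1/M)$ and $\tilde u'\asymp1$. In particular, $\tau_c-\tau_2=O(1)$, and $v\ge v_*/2$ on this interval.

Lemma A.1 gives $|f-1/\Lambda(e^{\tilde u})|\le Ce^{-cM d(\tilde u)}$. (Within $O(1/M)$ of a breakpoint, this bound is trivial.) The right side integrates to $O(1/M)$. Using (A.3) for the change in $y$, identity (3) yields
$$\int_{\tau_2}^{\tau_c}q_c\,d\tau=\int_{v_*}^{\chi_0}\left[\frac{1-\vartheta\kappa v}{(1+\kappa v)\Lambda}+\frac{\kappa v}{b_s(1+\kappa v)}\right]\frac{dv}v+O(1/M).$$
The bracket equals
$$\frac1\Lambda-\frac{\kappa(1-\kappa)v}{(1+\kappa v)\Lambda}.$$
By Lemma A.1 again, replacing the first term $1/\Lambda(v)$ by $f(vS,S)$ changes the integral by $O(1/M)$. Hence
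$$\int_{\tau_2}^{\tau_c}q_c\,d\tau=\int_{v_*S}^{\chi_0S}f(r,S)\frac{dr}r-K(\chi_0)+K(v_*)+O(1/M).\tag{A.8}$$

**Removing the factor $q_c$.** Put $q_S=q(-b_sS)=1-O(e^{-cM})$. On $[\tau_1,\tau_2]$, both $m_c$ and $-b_sS$ are at most $-cM$. Therefore $|q_c-q_S|\le Ce^{-cM}(r+|s-S|)$ there. On $[\tau_2,\tau_c]$,
$$1-q_c\le e^{m_c}\le Ce^{-cM(\log\chi_0-\tilde u)}.$$
Together with Lemma A.2, these bounds give $\int_{\tau_1}^{\tau_c}|q_c-q_S|\,d\tau=O(1/M)$. Adding (A.7) and (A.8), and using $\tau_1=O(1/M)$, we find
$$q_S\tau_c=\int_R^{\chi_0S}f(r,S)\frac{dr}r-K(\chi_0)+O(1/M).$$
Division by $2\epsilon q_S$ proves (4) for all $\epsilon$ below some $\epsilon_0>0$.

**The range $\epsilon_0\le\epsilon\le\bar\epsilon$.** Before correction, $q_c\ge1/2$ and $r\le\chi_0s$. Thus $y'<0$ for large $s$. Since $g(0)\ge c$, we also have $y'>0$ for small $s$. So $s$ stays in a fixed compact subset of $(0,\infty)$. The bound $r'\ge b_rr/2$ then gives $\tau_c<\infty$ and $\int_0^{\tau_c}r\,d\tau\le C$.

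Inequality (A.5) holds on all of $[0,\tau_c]$, so $\int_0^{\tau_c}|s-S|\,d\tau\le C$. Integrating
$$x'=\frac{\lambda(0)}{2\epsilon}+O(r+|s-S|)$$
gives $T=L/\lambda(0)+O(1)$. The right side of (4) has the same form, because $\log R=-L+O(1)$ and $1/\lambda(r)=1/\lambda(0)+O(r)$. □

### A.3 Explicit Expansions and Matched Pairings

*Proof of Corollary 4.2.* If $P$ is untied, (A.2) and Lemma A.1 give $J=O(1)$. For $\epsilon\ge\epsilon_0$, formula (5) then reads $T=L/\lambda(0)+O(1)$, which was just proved.

For small $\epsilon$, use $\log S=\log(M/a_0)+O(1/M)$ and
$$\log R=-L+\kappa_0\log(S/s_0)+J-\int_{\log S}^\infty\big[h(e^{X(y)},e^y)-\kappa_0\big]\,dy.$$
In the untied case, the last integral is $O(e^{-cM})$. Lemma A.1 also gives
$$\int_R^{v_*S}[f(r,S)-f(0,S)]\frac{dr}r=O(e^{-cM}),\qquad\frac{2\epsilon}{\lambda(0)}=\frac1{\Lambda_0}+O(e^{-cM}),$$
$$\int_{v_*S}^{\chi_0S}f(r,S)\frac{dr}r=\int_{v_*}^{\chi_0}\frac{dv}{v\Lambda(v)}+O(1/M).$$
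Substitution in (4) gives (5).

For arbitrary $P$ and fixed $L,s_0$, we have $e^{X(y)}\ge ce^{cy}$ for $y\ge\log s_0$. In particular, $R\ge cM^c$. By Lemma A.1, $J$ converges. Both its tail beyond $\log S$ and $\int_R^{v_*S}[f(r,S)-1/\Lambda_0]\,dr/r$ are $O(e^{-cM^c})$. The same substitution gives the second form, and (6) follows. □

*Proof of Corollary 4.3.* Let $a=2b_r$, $\mu\in(1/2,1)$ and $B\sim\mathrm{Bin}(k+1,1/2)$. Under both laws, the shortcut strength is $a(1+B)$. Let $\nu_\mu$ be the law on $\{a/2,(1+\mu)a/2\}$ with mean $\mu a$. Under $P$, the robust strength has law $\nu_\mu$ when $B$ is even and equals $\mu a$ when $B$ is odd. Under $Q$, exchange the parities.

The identity
$$\sum_j(-1)^j\binom{k+1}j(1+j)^l=0\qquad(0\le l\le k)$$
shows that the robust marginals and the required mixed moments agree. Given the shortcut strength, the mean robust strength is $\mu a$ under both laws. Hence $S$, $h(0,S)$ and $\lambda(0)$ agree, which gives the first limit.

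The values of $\kappa_0$ are $1/2$ for $P$ and $\mu$ for $Q$. By (6), the second limit is
$$\frac{b_r+b_s\mu}{2(1-\mu)(b_r+b_s/2)},$$
which diverges as $\mu\uparrow1$. □

### A.4 Learning after First Correction

*Proof of Theorem 4.4.* We work at times $\tau\ge\tau_c$. Put $\rho=A/q_c$ and $\tilde I=I-(1+\vartheta)\log M$, and define
$$\psi(u)=u-(1+\vartheta)\log D(e^u),\qquad\Psi(u)=\sup_{z\le u}\psi(z).$$
For $u\le\log\chi_0$ we have $\Psi=\psi=\phi$, with slope at least $c$. Since $q_c\asymp e^{-(m_c)_+}$ and $\beta=1/(1+\vartheta)$,
$$\rho\asymp e^{M-sD(v)},\qquad sD(v)=Me^{\beta(\tilde I-\psi(u))}.\tag{A.9}$$
The dynamics give
$$I'=q_c\,\rho\,(h+\vartheta),\qquad u'=q_c\,[b_r+b_s-\rho(1-h)].\tag{A.10}$$

**A lower barrier.** The quantity $sD(v)$ is the minimum of the linear forms $m_i$ and $m_i-m_c$. Each form has a nonnegative coefficient of $r$ and a positive coefficient of $s$. So $sD(v)$ increases whenever $\rho>b_s$. It equals $M+O(1)$ at $\tau_c$. At all later times we therefore have $sD(v)\ge M-C$, which gives
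$$\rho\le C,\qquad\tilde I\ge\psi(u)-C/M.\tag{A.11}$$

**An upper barrier.** Put $\delta=2\log M/(\beta M)$ and
$$\Omega(u)=\Psi(u)+\delta\left(1+\frac{e^u}{1+e^u}\right).$$
At $\tau_c$ we have $\tilde I<\Omega(u)$. Wherever $\tilde I\ge\Omega(u)$, (A.9) gives $\rho\le CM^{-2}e^{-\beta M(\Psi-\psi)}$. By (A.10), $u$ is then increasing, and
$$\frac{d\tilde I}{du}\le CM^{-2}e^{-\beta M(\Psi-\psi)}.$$
For large $M$, this is less than $d\Omega/du\ge d\Psi/du+\delta e^{-|u|}/4$ for almost every $u$. There are four cases.

- For $u<\log\chi_0$, we have $d\Psi/du\ge c$.
- On any fixed bounded interval, it is enough that $M^{-2}=o(\delta)$.
- If $D$ is eventually constant, then $d\Psi/du=1$ for large $u$.
- Otherwise $D(v)\asymp v$ for large $v$. Then $\Psi-\psi\ge cu$ for large $u$, so $e^{-\beta M(\Psi-\psi)}\le e^{-u}$.

Thus $\tilde I-\Omega(u)$ decreases whenever it is positive. Consequently,
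$$\tilde I\le\Psi(u)+2\delta\qquad(\tau\ge\tau_c).\tag{A.12}$$

**The state at arrival.** Since $I$ increases, (A.12) implies $u\ge\log\chi_0-C\delta$. If $v$ stayed below $\chi$, the state would stay in a compact subset of $(0,\infty)^2$. On that set $x'$ has a positive lower bound, a contradiction. Hence $\tau_\chi=2\epsilon T_\chi$ is finite.

By time $\tau_\chi$, the ratio $v$ has taken every value in $[\chi_0,\chi]$. Monotonicity of $I$, together with (A.11) and (A.12), gives $\tilde I(\tau_\chi)=\Psi(\log\chi)+O(\delta)$. Since $y=\beta(I-u)$, the counterexample margin at that time is
$$m_\chi=(\theta(\chi)-1)\,(M+O(\log M)).$$
With $r_\chi=r(\tau_\chi)$, we also have $m_\chi=r_\chi(b_r-b_s/\chi)\asymp r_\chi\ge cM$.

**Elapsed time.** On $[\tau_c,\tau_\chi]$ we have $m_c=r(b_r-b_s/v)\le m_\chi$, so $x'\ge b_re^{-m_\chi}/2$. In the other direction, the bounds $e^{m_c}q_c\le1$, $\rho\le C$ and $s\le Cr$ give $(e^{m_c})'\le Cr_\chi$. Therefore
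$$c\,\frac{e^{m_\chi}-1}{r_\chi}\le\tau_\chi-\tau_c\le Ce^{m_\chi}\log r_\chi.$$
It follows that $\log(T_\chi-T)=M+m_\chi+O(\log m_\chi)$. Since $\log m_\chi=O(\theta(\chi)\log M)$, the theorem follows. □

### A.5 Stochastic Correction

In this subsection, $\delta=\log M/M$ and $Z=y-\log M+V(u)$. A *block* is the run of majority steps that precedes a counterexample. We first show that a block returns the state to the polygon and nearly conserves $Z$.

**Lemma A.3 (Majority blocks).** *Let $P$ be untied and fix $c_1>0$. Suppose a block starts with $v\le\chi_0$ and $c_1M\le N\le M+a_0$, and has a given length $W\in[M^{-\gamma-1}e^M,Me^M]$. For large $M$, every step increases $N$ and satisfies $\Delta u\le-c\,\Delta\log N$.*

*With probability $1-O(M^{-\gamma-1})$, the block ends with $N=M+O(\log M)$ and changes $Z$ by $O(\delta)$. If it starts with $v\le v_*$, the change in $Z$ on this event is $O(e^{-cM})$.*

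*Proof.* Both weights increase, so $q_i=q(m_i)\le e^{-N}\le e^{-c_1M}$ throughout the block. A step on point $i$ satisfies
$$\Delta y=2\eta a_iq_i(1+O(q_i)),\qquad\Delta u=-(1-\kappa_i+O(q_i))\,\Delta y,\qquad c\,\Delta y\le\Delta\log N\le\Delta y.\tag{A.13}$$
This proves the first claim. It also gives $\Delta e^N\le CN$. Thus $e^{N_{\rm end}}\le Ce^M+CWN_{\rm end}$, so $N_{\rm end}\le M+C\log M$. In particular, the total increase of $y$ is at most $C$.

Given the past, the mean increase of $y$ in one step is at least $ce^{-N}$. Hence $\mathbb E\sum e^{-N}\le C$, where the sum runs over the states before each step. By Markov's inequality, with probability $1-O(M^{-\gamma-1})$,
$$\sum e^{-N}\le M^{\gamma+1}.\tag{A.14}$$
On this event $We^{-N_{\rm end}}\le M^{\gamma+1}$, so $N_{\rm end}\ge M-(2\gamma+2)\log M$.

To bound the change in $Z$, fix a large constant $B$ and sort the steps into three classes.

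- *Steps that start with $d(u)\le B\delta$.* The variable $u$ decreases by exponentially small increments, so these steps move it by $O(B\delta)$ in total. Also $|\Delta Z|\le C|\Delta u|$.
- *Other steps on the minimizing point.* These cross no breakpoint, and (A.13) gives $\Delta Z=O(q_i\Delta y)$. Their total is $O(e^{-cM})$.
- *The remaining steps.* Lemma A.1, together with the gap $m_i-N\ge cs$ in the cone, gives $m_i-N\ge cB\log M$. Thus $|\Delta Z|\le CM^{-cB}e^{-N}$. By (A.14), their total is $O(1/M)$ if $B$ is large.

If the block starts with $v\le v_*$, the first class is empty and the gap in the third is at least $cM$. □

*Proof of Theorem 5.1.*

**The deterministic sequence.** Write $G(u)=V(u+\alpha)-V(u)-\alpha_s$. This function is Lipschitz and satisfies $\alpha_r\le G\le C$. For $u\le\log v_*-\alpha$, it equals $(\alpha_r+\kappa_0\alpha_s)/(1-\kappa_0)$. Moreover,
$$\frac{dH}{du}=\frac1{1-\kappa}-\frac{\kappa v}{1+\kappa v}\asymp1,$$
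and $H(u)=u/(1-\kappa_0)+O(1)$ when $u$ is bounded above. So the increments of $u_n$ lie between two positive constants. Since $u_1=-L-\log M+O(1)$, the assertions about $n_\pm$ follow. In particular, $n_+=O(M^\gamma)$.

**Applying the block lemma.** The block lengths are independent geometric variables. With probability $1-O(1/M)$, the first $n_+$ lengths all lie in the range required by Lemma A.3. Condition on these lengths; the majority draws remain independent with law $P$.

We show by induction that, until correction, each of these blocks meets the hypotheses of the lemma with $c_1=(1-\eta b_s)^2/2$, and ends with
$$N=M+O(\log M),\qquad u\le\log\chi_0-c.\tag{A.15}$$
The exceptional events in the lemma have total probability $O(1/M)$, and we discard them. The first block starts with $M\le N\le M+a_0$ and $v\le a_0/M$, so the claim holds for it.

Suppose a block ends in (A.15) and the next counterexample does not achieve correction. Its update has $-\Delta y\ge\eta b_s$ and $0<\Delta x\le\vartheta|\Delta y|$. Along the straight segment describing this update in $(x,y)$, we have $v\le\chi_0$. Each majority margin therefore changes along the segment at rate
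$$a_is(\kappa_iv\,\Delta x+\Delta y)\le-a_is(1-\kappa_i)|\Delta y|\le-cm_i.$$
So $N$ is multiplied by a factor in $[(1-\eta b_s)^2,1-c]$, and the lemma applies to the next block. That block raises $\log N$ by at least a positive constant, and hence lowers $u$ by at least a positive constant. This proves (A.15). Majority steps lower $v$, so correction can occur only at a counterexample.

**Tracking the recursion.** Let $\hat u_n$ and $Z_n$ be the values of $u$ and $Z$ just before counterexample $n$. By (A.15), $q_c=1-O(e^{-cM})$ at that point. The update therefore adds $(\alpha_r,-\alpha_s)+O(e^{-cM})$ to $(x,y)$. Since $Z=H(u)+\log(N/M)$, Lemma A.3 gives, until correction,
$$Z_1=H(u_1)+O(1/M),\qquad Z_n=H(\hat u_n)+O(\delta),\qquad Z_{n+1}=Z_n+G(\hat u_n)+O(\delta).$$
The last error is $O(e^{-cM})$ when $\hat u_n\le\log v_*-\alpha-1$, and $G$ is constant in that region.

As long as $u_n\le\log v_*-\alpha-2$, induction now gives
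$$|Z_n-H(u_n)|\le C/M+Cne^{-cM},\qquad\hat u_n=u_n+O(\delta).$$
Only $O(1)$ further indices remain up to $n_+$. Each multiplies the error by at most a constant and adds $O(\delta)$. Hence $\hat u_n=u_n+O(\delta)$ up to correction or index $n_+$, whichever comes first. Since $\delta=o(M^{-1/2})$, correction occurs at an index in $[n_-,n_+]$.

**The limit law.** With probability tending to one, $\mathcal T$ lies between the arrival times of counterexamples $n_-$ and $n_+$. After multiplication by $\epsilon$, each arrival time is a sum of independent, identically distributed variables with mean $1$, variance $1-\epsilon$ and bounded third moment. Since $n_-\to\infty$ and $n_+-n_-\le1$, Lyapunov's central limit theorem gives the result. □

### A.6 Many Features

The proof uses the relative-entropy potential for multiplicative updates (Kivinen & Warmuth, 1997), with a comparison vector of logarithmic size (Ji & Telgarsky, 2019).

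*Proof of Theorem 5.2.* For $\bar w\ge0$, let
$$\mathcal D(\bar w,w)=\sum_j\big[\bar w_j\log(\bar w_j/w_j)-\bar w_j+w_j\big]\ge0.$$
Differentiation and convexity of $\mathcal L$ give
$$\frac d{dt}\mathcal D(\bar w,w)=-2\,\mathbb E\big[q(w\cdot z)\,(\bar w-w)\cdot z\big]\le2[\mathcal L(\bar w)-\mathcal L(w)].\tag{A.16}$$

**Upper bound.** Take $\bar w=Mw^\circ$. The expression inside the expectation is always at least $-e^{-\bar w\cdot z}\ge-\epsilon$. On a misclassified point it is at least $M/2$. Before $T$, some counterexample is misclassified, so $d\mathcal D/dt\le-c\epsilon M$ for small $\epsilon$. Initially $\mathcal D\le CM(L+\log M)$. Hence $T\le C(L+\log M)/\epsilon$.

**Lower bound.** By condition 2 and finiteness of the support, there is $\bar\kappa\in(0,1)$ such that $z_j\le\bar\kappa\,\zeta\cdot z$ for all robust $j$ and all majority points $z$. Put $Y=\sum_j\zeta_j\log w_j$. Majority samples increase $Y$, and they cannot increase $\log w_j-\bar\kappa Y$ for robust $j$. In the time $\tau$, therefore,
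$$Y'\ge-C,\qquad(\log w_j-\bar\kappa Y)'\le C.$$
Let $W=\|w(T)\|_\infty\ge e^{Y(T)}$ and $\tau_c=2\epsilon T$. By condition 3, some robust weight is at least $cW$ at time $T$. Integrating the two inequalities gives
$$\log W\ge-C(1+\tau_c),\qquad L+(1-\bar\kappa)\log W\le C(1+\tau_c).\tag{A.17}$$
Together these imply $\tau_c\ge1$ once $L$ exceeds a constant.

Now apply (A.16) with $\bar w=CM\zeta$, choosing $C$ so that all majority margins of $\bar w$ are at least $M$. Then $\mathcal L(\bar w)\le C\epsilon M$ and $\mathcal D(\bar w,w(0))\le CM\log M$. The loss decreases along the flow, and $2T\ge1/\epsilon$. Therefore
$$ce^{-CW}\le\mathcal L(w(T))\le\mathcal L(\bar w)+\frac{\mathcal D(\bar w,w(0))}{2T}\le C\epsilon M^2.$$
It follows that $W\ge cM$. Substituting in (A.17) and using $\tau_c\ge1$ gives $\tau_c\ge c(L+\log M)$. □
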